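# Instance-Optimal Communication Bounds for Federated Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, for each tabular episodic Markov decision process (MDP), how many communication rounds online federated reinforcement learning needs for logarithmic regret. The answer is governed by a covering number $\kappa$: the least number of deterministic optimal policies that together visit every optimally reachable state-action-step triple with a noisy Bellman target. When the agents share one deterministic policy per round, the optimal expected number of rounds over $T$ episodes is $(\kappa-1+o(1))\log T/\log\log T$. A single algorithm attains this value on every MDP, and no algorithm with $O(\log T/\Delta_{\min})$ regret does better on any MDP. For $\tilde O(\sqrt T)$ regret, the answer is $(\kappa-1+o(1))\log_2\log T$. With $B$ policies per round, $\kappa$ is replaced by $\lceil\kappa/B\rceil$, and with unrestricted randomization the expected number of rounds is bounded on every MDP. For one agent, these results give the instance-optimal global switching cost.

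## 1. Introduction

In online federated reinforcement learning (FRL), $M$ agents interact with independent copies of an MDP with $S$ states, $A$ actions and $H$ steps per episode. Learning proceeds in rounds: a server distributes a policy, and the agents run it until one of them requests synchronization. Zheng et al. (2024) obtained $\sqrt T$-type regret with $O(MH^3SA\log T)$ rounds.

Zhang, Zheng and Xue (2025a) began the gap-dependent study of this problem. They showed that FedQ-Hoeffding has regret $O(H^6SA\log(MSAT)/\Delta_{\min})$ plus gap-free terms, where $\Delta_{\min}$ is the minimum positive suboptimality gap. They also separated the communication spent on exploration from that spent on exploitation. On *G-MDPs*, whose optimal policy is essentially unique, their leading term is $O(H^2\log T)$ and is due to exploitation. For general MDPs and one agent, Zhang, Xue and Zheng (2026) obtain a leading term proportional to the number of optimal triples times $\log T$.

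These are upper bounds for particular algorithms. They do not explain why a learner that already acts optimally should keep communicating, or what changes when optimal policies are not unique. This leads to our question:

> *On a given MDP, exactly how many rounds does logarithmic regret require, and which property of the MDP decides this?*

**Table 1.** Leading terms with one deterministic policy per round. $Z_{\rm opt}$ is the set of zero-gap triples.

| Work | Regret type | MDPs | Rounds or switches | Tightness shown |
|---|---|---|---|---|
| Zhang et al. (2025a,b) | $\log T$ | G-MDPs | $O(H^2\log T)$ | no |
| Zhang et al. (2026), $M=1$ | $\log T$ | all | $O(H\lvert Z_{\rm opt}\rvert\log T)$ | no |
| This work | $\log T$ | all | $(\kappa-1+o(1))\frac{\log T}{\log\log T}$ | on every MDP |
| Qiao et al. (2022), $M=1$ | $\sqrt T$ | all | $O(HSA\log\log T)$ | in the worst case |
| This work | $\sqrt T$ | all | $(\kappa-1+o(1))\log_2\log T$ | on every MDP |

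**Summary of Our Contributions.** A tie between noisy optimal actions can never be confirmed, so the learner must keep revisiting all of them. We show that this monitoring accounts for the entire leading term.

**Upper Bounds (Theorems 3.1 and 3.2).** Our algorithm, FedCover, has regret $O(H^5SA\iota/\Delta_{\min}+MH^3SA)$, where $\iota=S+\log(MHSAT)$. It attains the rates in Table 1 without knowing the MDP and without any uniqueness assumption. In particular, it uses $o(\log T)$ rounds on every MDP.

**Lower Bounds (Theorem 3.3).** The matching lower bounds hold on each individual MDP, even if all data are shared for free. The coefficient $\kappa-1$ ranges from $0$ to $\Theta(HSA)$.

**A Classification (Corollary 3.4).** Under a mild reward condition, the optimal cost of logarithmic regret has one of three orders: $1$, $\log\log T$, or $\log T/\log\log T$. With one policy per round, the first class consists exactly of the G-MDPs.

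**Technical Novelty and Contributions.** The sharp upper bound needs three ingredients.

- A gap certificate whose confidence parameter is of order $\log\log T$, yet which preserves logarithmic expected regret (Lemma 4.3). It lets a policy run almost $\log T$ times longer than the sample that justifies it.
- A variance test that exempts noiseless triples from the cover, although zero variance cannot be verified from data.
- A schedule that spends only $\kappa-1$ rounds per time scale and needs no instance-dependent tuning (Lemma 5.2).

Appendix A discusses related work and credits the ideas we borrow.

## 2. Background and Problem Formulation

### 2.1 Preliminaries

**Tabular Episodic MDP.** Write $e=(s,a,h)$ for a triple. A visit to $e$ produces a reward and next state $(r,s')\sim\nu_e$, with $r\in[0,1]$. The mean reward is $r(e)$ and the next-state law is $P_e$. Rewards may be deterministic or random. Initial states are drawn independently from an unknown law $\mu$.

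**Policies and Value Functions.** Policies are deterministic and Markov unless we call them mixtures. We use the standard functions $V_h^\pi,Q^\pi,V_h^\star,Q^\star$, with $V_{H+1}=0$. Put $v(\pi)=\mathbb E_\mu V_1^\pi$ and $v^\star=\mathbb E_\mu V_1^\star$, and call $\pi$ optimal if $v(\pi)=v^\star$. The support $\operatorname{supp}\pi$ is the set of triples that $\pi$ visits with positive probability.

**Suboptimality Gap.** Let $\Delta(e)=V_h^\star(s)-Q^\star(e)$. Let $\Delta_{\min}$ be the least positive gap, or $H$ if there is none. The Bellman equations give
$$v^\star-v(\pi)=\mathbb E^\pi\sum_{h=1}^H\Delta(e_h).\tag{1}$$

**Covering Numbers.** Let $\mathcal Z^\star$ be the union of the supports of the optimal policies. The Bellman target $Y_e=r+V^\star_{h+1}(s')\in[0,H]$ has mean $Q^\star(e)$ and variance $\sigma^2(e)$. We call $e$ *noisy* if $\sigma(e)>0$.

**Definition 2.1.** The number $\kappa$ is the least size of a nonempty family of optimal policies whose supports cover the noisy triples of $\mathcal Z^\star$. The number $\kappa^+$ is the least size of such a family covering all of $\mathcal Z^\star$.

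Thus $1\le\kappa\le\kappa^+\le HSA$. We have $\kappa^+=1$ exactly when every state-step pair reached by an optimal policy has a unique optimal action. This is equivalent to the G-MDP condition of Zhang et al. (2025a).

Let $\rho\in(0,1]$ be the least positive number among the probabilities $\mathbb P^\pi(s_h=s,s_{h+1}=s')$ for optimal $\pi$ and the ratios $\sigma^2(e)/H^2$ for $e\in\mathcal Z^\star$.

**Examples.** If $H=1$ and all rewards are noisy, $\kappa$ is the largest number of optimal actions at a possible initial state. It does not grow with $S$.

For the other extreme, take states $1,\dots,S-2$ and two absorbing states, good and bad, and start in state 1. Three actions move $i$ to $i$, $\min\{2i,S-2\}$ and $\min\{2i+1,S-2\}$. Every other action is a gamble that leads to good or bad with equal probability. The only reward is 1, in the good state at step $H$. Every gamble at a step $\lfloor\log_2S\rfloor<h<H$ is a noisy member of $\mathcal Z^\star$, and a policy reaches at most one gamble. Hence $\kappa\ge(A-3)(S-2)(H-1-\lfloor\log_2S\rfloor)$.

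### 2.2 The Federated RL Framework

The $M$ agents are synchronized, and each plays a known number $T\ge4$ of episodes. Agent $m$ fixes its policy $\pi^{t,m}$ before episode $t$ begins, and
$$\mathbb E\,\mathrm{Regret}(T)=\mathbb E\sum_{t,m}\big(v^\star-v(\pi^{t,m})\big).$$
Any agent may end the current round by sending a signal after an episode. All other communication takes place between rounds. Let $K$ be the number of rounds.

An algorithm has *width* $B$ if at most $B$ distinct policies are used in each round. FedQ-Hoeffding has width 1. Unrestricted randomization or local adaptation corresponds to $B=\infty$. For $M=B=1$, minimizing $K-1$ is the same as minimizing the global switching cost. Write $\kappa_B=\lceil\kappa/B\rceil$ and $\kappa_B^+=\lceil\kappa^+/B\rceil$, with both equal to 1 when $B=\infty$.

**Definition 2.2.** For $p\in\{1,2\}$, an algorithm is *$(p,R)$-efficient* if $\mathbb E\,\mathrm{Regret}(T)\le R/\Delta_{\min}^{p-1}$ on every MDP with the given $S,A,H$.

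The usual gap-dependent guarantee has $p=2$ and $R=O(\log T)$. Gap-free terms are absorbed because $\Delta_{\min}\le H$. The usual worst-case guarantee has $p=1$ and $R=\tilde O(\sqrt T)$. Asymptotic statements fix $M$, $B$ and the MDP, and let $T\to\infty$.

## 3. Performance Guarantees

### 3.1 FedCover Algorithm

The inputs are $T$, a width $B$, a mode $p\in\{1,2\}$ and a budget $L\ge1$. Replace $B$ by $\min\{B,HSA\}$ and set
$$\iota=S+\log(MHSAT),\quad J=10H^2S^3A^2,\quad z=\log(12J\iota^3),\quad n_0=\lfloor L/(MJ)\rfloor.$$
The algorithm has exploration rounds and exploitation rounds, which use separate data. If $n_0=0$, it runs only exploration rounds.

**Exploration Rounds.** The server pools the exploration data into counts $N(e)$ and estimates $\hat r(e),\hat P_e$, which are arbitrary for unvisited triples. With $b(e)=3H\sqrt{\iota/(N(e)\vee\iota)}$, it computes
$$\begin{aligned}
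\bar Q(e)&=\min\{2H,\ \hat r(e)+\hat P_e\bar V_{h+1}+5b(e)\},\\
Q^{\rm U}(e)&=\min\{H,\ \hat r(e)+\hat P_eV^{\rm U}_{h+1}+b(e)\},\\
Q^{\rm L}(e)&=\max\{0,\ \hat r(e)+\hat P_eV^{\rm L}_{h+1}-b(e)\}.
\end{aligned}$$
Each $V$ is the maximum of its $Q$ over all actions. In an exploration round, all agents play the policy that is greedy for $\bar Q$. The round ends when some agent has made $\lceil(N(e)\vee\iota)/M\rceil$ visits to some $e$ within the round.

All triples start *active*. Initially and after each exploration round, the server computes these functions and permanently deactivates every $e$ with $Q^{\rm U}(e)<V_h^{\rm L}(s)$. It never removes the last active action at a pair $(s,h)$.

**The Working Set.** During exploitation rounds, agent 1, the *leader*, records its own initial states, transitions and rewards. An episode is a *discovery* if it shows the leader an unrecorded initial state or transition $(e,s')$. A pair $(s,h)$ is *working* if it can be reached from a recorded initial state by active actions and recorded transitions. The working set $\mathcal W$ consists of the active triples at working pairs.

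**The Certificate.** The leader maintains an estimated upper bound $U$ on the gaps in $\mathcal W$. If $\mathcal W$ is empty or contains a triple with no leader sample, then $U=\infty$.

Otherwise, the leader uses its first $n(e)$ samples of each $e\in\mathcal W$, where $n(e)$ is the largest available power of two. Let $n_*=\min_{\mathcal W}n(e)$. By backward induction, let $\hat Q(e)$ be the sample mean of $r+\hat V_{h+1}(s')$, and let $\hat V_h$ be the maximum of $\hat Q$ over active actions.

The leader permanently *marks* $e$ if the standard deviation of the empirical distribution of $r+\hat V_{h+1}(s')$ exceeds $\theta=H^2\sqrt{z/n_*}$. Let $n_\#$ be the least $n(e)$ over marked $e\in\mathcal W$, or $\infty$ if there is none. Set
$$D=H^2\sqrt{z/n_\#}+9H^3z/n_*,\qquad U=\max_{e\in\mathcal W}\big(\hat V_h(s)-\hat Q(e)\big)+2D.$$

**Stages and Slots.** A new *stage* begins whenever there is a change in $\mathcal W$, its marks, its recorded transitions, or the recorded initial states. A policy is *admissible* if it takes active actions at all working pairs. It *covers* the triples that it reaches from recorded initial states along recorded transitions.

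At the start of a stage, the leader forms *slots*, each a uniform mixture of at most $B$ admissible policies.

- If at most $B$ admissible policies cover $\mathcal W$, they form a single *main slot*.
- Otherwise, a smallest nonempty admissible family covering the marked triples of $\mathcal W$ is split into as few main slots as possible. In addition, each unmarked $e\in\mathcal W$ receives a *sentinel slot*, consisting of one admissible policy that covers $e$.

Each new stage is caused by a deactivation, a mark or a discovery. So there are at most $5HS^2A$ stages, each with at most $2HSA$ slots, and at most $J$ slots in total.

**Scheduling.** The *clock* $n_j$ of slot $j$ counts the episodes for which it has been played. Its *weight* is $n_j$ for a main slot and $n_j^2$ for a sentinel. The slot is *permitted* if
$$n_j=0\qquad\text{or}\qquad n_j(U/H)^p\le n_0.\tag{2}$$
A *block* of slot $j$ consists of $\max\{n_0,n_j\}$ episodes, and is cut short after a discovery. The leader refreshes $\mathcal W$, the marks and $U$ after every block and every exploration round. Until episode $T$, the algorithm repeats the following steps.

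1. Select a slot of least weight in the current stage.
2. If it is permitted, run an exploitation round. All agents play this slot, block after block, until it is no longer permitted or the stage ends.
3. If the selected slot was not permitted, run an exploration round.

The leader evaluates (2) locally. An exploitation round therefore communicates only a signal and the next slot, which is $O(MBHS)$ scalars. An exploration round communicates $O(MHS^2A)$ scalars.

### 3.2 Regret

**Theorem 3.1.** *On every MDP, FedCover with $p=2$ satisfies*
$$\mathbb E\,\mathrm{Regret}(T)=O\Big(\frac{H^5SA\iota+H^3L}{\Delta_{\min}}+MH^3SA\Big).$$
*With $p=1$, its expected regret is $O(H^2\sqrt{SA\iota MT}+H^2\iota L+MH^2SA)$. The implied constants are universal.*

For $p=2$ and $L=\iota$, the coefficient of $\log T$ does not depend on $M$. FedCover thus keeps the multi-agent speedup found by Zhang et al. (2025a).

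### 3.3 Communication Cost

**Theorem 3.2 (Upper bound).** *Let $\Gamma=(152BH^2z/\rho)^2$ and assume $n_0\ge2\Gamma$. If $p=1$, assume also $n_0^2\ge4\Gamma T$. Then FedCover satisfies*
$$\mathbb EK\le\begin{cases}(\kappa_B-1)\dfrac{\log T}{\log(n_0/\Gamma)}+2HSA\,\mathbb I[\kappa^+>B]\log_2\log_2T+K_0,&p=2,\\[2mm](\kappa_B-1)\log_2\log_2(4T)+K_0,&p=1,\end{cases}$$
*where $K_0=O\big((J+MHSA)\log\frac{2MH^2SA}{\rho\Delta_{\min}}\big)$ does not depend on $T$.*

**Theorem 3.3 (Lower bound).** *Fix any MDP and any $(p,R)$-efficient algorithm of width $B$, with $R\to\infty$. The algorithm may use all past data of all agents for free.*

*(a) If $p=2$ and $\log R=o(\log T)$, then $\mathbb EK\ge(\kappa_B-1-o(1))\log T/\log R$.*

*(b) If $p=1$ and $R\le\sqrt T(\log T)^{O(1)}$, then $\mathbb EK\ge(\kappa_B-1-o(1))\log_2\log T$.*

*(c) If $p=2$, $R\le(\log T)^{O(1)}$, and $r(e)<1$ on $\mathcal Z^\star$, then $\mathbb EK\ge(\kappa^+_B-1-o(1))\log_2\log T$.*

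*If the MDP has deterministic rewards, (a) and (b) require efficiency only on MDPs with deterministic rewards.*

**Corollary 3.4.** *Among algorithms of width $B$ with regret $O(\log T/\Delta_{\min})$, the optimal value of $\mathbb EK$ on each MDP is*
$$\begin{cases}(\kappa_B-1+o(1))\dfrac{\log T}{\log\log T}&\text{if }B<\kappa,\\[2mm] \Theta(\log\log T)&\text{if }\kappa\le B<\kappa^+,\\ \Theta(1)&\text{if }\kappa^+\le B.\end{cases}$$
*The lower bound in the middle case assumes $r(e)<1$ on $\mathcal Z^\star$. Among algorithms with regret $\tilde O(\sqrt T)$, the optimal value is $(\kappa_B-1+o(1))\log_2\log T$. For each regret criterion, one algorithm attains these values on all MDPs.*

*Proof.* Use $(p,L)=(2,\iota)$ for the first statement and $(p,L)=(1,\iota\sqrt{MT})$ for the second. Theorem 3.1 gives the required regret. Since $\Gamma=O((\log\log T)^2)$, the hypotheses of Theorem 3.2 hold for large $T$. In the first case, $\log(n_0/\Gamma)=(1+o(1))\log\log T$. Theorem 3.3 gives the lower bounds. ∎

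Taking $M=B=1$ gives the instance-optimal global switching cost. Taking $B\ge HSA$ gives logarithmic regret with bounded expected communication on every MDP.

## 4. Bounding the Regret

Within each data set, we regard the successive outcomes at $e$ as read from an i.i.d. sequence drawn in advance. The lemmas of this section are proved in Appendix B.

Call the server's estimates *accurate* if
$$|\hat r(e)+\hat P_eV-r(e)-P_eV|\le b(e)\quad\text{for all }e\text{ and all }V\in[0,2H]^S.$$
Let $\mathcal G$ be the event that they are always accurate, and put $X_h=\bar V_h-V_h^\star$. The enlarged bonus in $\bar Q$ ensures that a small value of $X_1$ forces deactivations at every optimally reachable pair.

**Lemma 4.1.** *We have $\mathbb P(\mathcal G^c)\le1/(MHSAT)$. Accurate estimates, with greedy policy $\pi$, satisfy the following.*

*(a) $0\le X_h(s)\le\bar V_h(s)-V_h^\pi(s)\le6\,\mathbb E^\pi[\sum_{h'\ge h}b(e_{h'})\mid s_h=s]$.*

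*(b) No zero-gap triple has $Q^{\rm U}(e)<V^{\rm L}_h(s)$, and every triple with $\Delta(e)>3X_h(s)$ does.*

*(c) If an optimal policy reaches $(s,h)$, then $\mathbb E_\mu X_1\ge\rho\min\{H,X_h(s)\}$.*

**Lemma 4.2.** *Count episodes separately for each agent. The bonuses of the triples visited in any $x$ exploration episodes sum to at most*
$$12H^2\sqrt{SA\iota x}+6MH^2SA.\tag{3}$$
*If there are $x$ exploration episodes in total, there are at most $1+MHSA\log_2(2+2x/\iota)$ exploration rounds. The expected regret of exploration is both $O(H^5SA\iota/\Delta_{\min}+MH^3SA)$ and $O(H^2\sqrt{SA\iota MT}+MH^2SA)$.*

The certificate is too narrow to be valid with probability $1-1/T$. However, it is very unlikely to be wrong by more than a factor $\iota$.

**Lemma 4.3.** *There are events $\mathcal E_1,\mathcal E_\iota$ with $\mathbb P(\mathcal E_1^c)\le\iota^{-2}$ and $\mathbb P(\mathcal E_\iota^c)\le1/(MHSAT)$ such that the following hold whenever $U<\infty$.*

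*(a) On $\mathcal G\cap\mathcal E_\gamma$, for $\gamma\in\{1,\iota\}$, we have $\max_{\mathcal W}\Delta\le\gamma U$.*

*(b) On $\mathcal G\cap\mathcal E_1$, we have $U\le\max_{\mathcal W}\Delta+4D$, and $|\hat V-V^\star|\le\theta$ at working pairs. Moreover, only noisy triples are marked.*

**Proof of Theorem 3.1.** Lemma 4.2 handles exploration. In exploitation, all agents play the same mixture. By (1), the expected regret is $M$ times the expected sum of the leader's gaps.

First blocks and discoveries contribute at most $2JH^2n_0$ to that sum. Every other episode stays in $\mathcal W$. On $\mathcal G\cap\mathcal E_\gamma$, rule (2) and Lemma 4.3 bound each gap in such an episode by $\gamma H(n_0/n)^{1/p}$, where $n=2^in_0$ is the clock at the start of its block.

For $p=2$, these episodes contribute at most $\gamma H^2\sqrt{nn_0}$ per block. They contribute nothing unless $n\le\gamma^2H^2n_0/\Delta_{\min}^2$. The geometric sum is at most $4\gamma^2H^3n_0/\Delta_{\min}$ per slot. For $p=1$, a slot has at most $2\iota$ such blocks, each contributing at most $\gamma H^2n_0$.

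Multiply by $MJ$ and use $MJn_0\le L$. Apply the resulting bound with $\gamma=1$ on $\mathcal G\cap\mathcal E_1$, and with $\gamma=\iota$ on $(\mathcal G\cap\mathcal E_\iota)\setminus\mathcal E_1$. The second event has probability at most $\iota^{-2}$, so it at most doubles the bound. The remaining event contributes at most $MH^2T\cdot2/(MHSAT)\le2H$. ∎

## 5. Bounding the Communication Cost from Above

Throughout this section, the hypotheses of Theorem 3.2 hold.

### 5.1 Bounding the Number of Rounds in a Stage

Call a stage *clean* if all its working triples have zero gap. Call it *complete* if it is clean and all possible initial states and transitions out of $\mathcal W$ are recorded. Call it *final* if it is complete and its marked triples are exactly its noisy triples.

On $\mathcal G$, a complete stage has $\mathcal W=\mathcal Z^\star$, and the sets covered by admissible policies are exactly the supports of optimal policies. A final stage therefore has $\kappa_B$ main slots. On $\mathcal G\cap\mathcal E_1$ it never ends, because no deactivation, mark or discovery can affect it.

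**Lemma 5.1.** *There is an event $\mathcal F$ with $\mathbb P(\mathcal F^c)\le\iota^{-2}$ such that the following hold on $\mathcal G\cap\mathcal E_1\cap\mathcal F$.*

*(a) A clean stage that is not final ends by the time all its slots have completed their first blocks.*

*(b) In a final stage, if the least weight $w$ is positive at the end of a block, then $U\le H\sqrt{\Gamma/w}$.*

The proof is in Appendix C. The next lemma gives the sharp coefficient. Put
$$g(y)=n_0(y/\Gamma)^{p/2},\qquad y_0=n_0,\qquad y_{i+1}=g(y_i),\qquad \ell=\min\{i:y_i>T\}.$$
The hypotheses give $g(y)\ge2y$ for $y\le T$.

**Lemma 5.2.** *On $\mathcal G\cap\mathcal E_1\cap\mathcal F$, a final stage has no exploration round, and its number of rounds is at most*
$$J+1+(\kappa_B-1)\ell+2HSA\,\mathbb I[p=2,\ \kappa^+>B]\log_2\log_2T.$$

*Proof.* Slots with zero clocks are selected first and are always permitted. This takes at most $J$ rounds. Number the remaining rounds $1,\dots,K'$. During them, the least weight $w$ is nondecreasing and lies in $[n_0,T]$.

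By Lemma 5.1(b), every slot with $n_j\le g(w)$ is permitted. The selected slot has $n_j\le w\le g(w)$, so no exploration occurs. Let $w_k$ be the least weight at the end of round $k$. For $k<K'$, the slot played in round $k$ ends it with
$$n_j>g(w_k).\tag{4}$$

Give round $k<K'$ level $i$ if $y_i\le w_k<y_{i+1}$. There are at most $\ell$ levels, and the rounds of level $i$ form an interval $[k_1,k_2]$.

We claim that rounds $k_1,\dots,k_2+1$ use distinct slots. Suppose that rounds $k<k'$ in this range use the same slot. Its weight at the start of round $k'$ equals $w_{k'-1}$. Then (4) gives $w_{k'-1}>g(w_k)\ge y_{i+1}$, although round $k'-1$ has level $i$. This proves the claim.

Hence $k_2-k_1+1$ is at most $\kappa_B-1$ plus the number of sentinel rounds in $[k_1,k_2+1]$. Each round lies in at most two such extended intervals. Summing over levels,
$$K'-1\le(\kappa_B-1)\ell+2\,\#\{\text{sentinel rounds among }1,\dots,K'\}.$$

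A sentinel is selected only when $n_j^2=w\le T$. By (4), its clock is then at least squared, unless the round is the last one. Since $n_0\ge2$, each of the at most $HSA$ sentinels is selected at most $\log_2\log_2T$ times. If $p=1$, none is selected, because $n_0^2>T$. If $\kappa^+\le B$, there are no sentinels. ∎

### 5.2 Proof of Theorem 3.2

We count three types of rounds on $\mathcal G\cap\mathcal E_1\cap\mathcal F$.

**Type I: Rounds of the final stage.** Apply Lemma 5.2. For $p=2$, we have $\ell\le1+\log T/\log(n_0/\Gamma)$. For $p=1$, we have $y_{i+1}\ge\sqrt{4Ty_i}$. This gives $y_i\ge(4T)^{1-2^{-i}}$ and $\ell\le1+\log_2\log_2(4T)$.

**Type II: Other exploitation rounds.** In a clean stage that is not final, each slot plays at most one round, by Lemma 5.1(a). In a stage that is not clean, $U\ge\Delta_{\min}$. Rule (2) then allows each slot at most $2+2\log_2(H/\Delta_{\min})$ blocks. The total is at most $J(2+2\log_2(H/\Delta_{\min}))$.

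**Type III: Exploration rounds.** By Lemmas 5.1(a) and 5.2, these occur only in stages that are not clean. In such a stage, follow a recorded path of working triples to a suboptimal one, and take the first suboptimal triple on the path. It is active, and an optimal policy reaches its pair $(s,h)$. Lemma 4.1(b,c) gives
$$\mathbb E_\mu X_1\ge\rho\Delta_{\min}/3.\tag{5}$$

On the whole probability space, let $x$ count the agents' episodes in exploration rounds whose estimates are accurate and satisfy (5). These properties are determined before the round begins. By Lemma 4.1(a), each such episode has a conditional expected bonus sum of at least $\rho\Delta_{\min}/18$. By (3) and Jensen's inequality,
$$\frac{\rho\Delta_{\min}}{18}\,\mathbb Ex\le12H^2\sqrt{SA\iota\,\mathbb Ex}+6MH^2SA.$$
Thus $\mathbb Ex/\iota=O(MH^4SA/(\rho\Delta_{\min})^2)$. On the good event, $x$ counts all exploration episodes. Lemma 4.2 and Jensen's inequality show that Type III contributes $O\big(MHSA\log\frac{2MH^2SA}{\rho\Delta_{\min}}\big)$ to $\mathbb EK$.

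Finally, the good event fails with probability $O(1/\iota)$. Every slot has at most $2+\log_2T$ blocks, so Lemma 4.2 gives $K=O((J+MHSA)\iota)$ deterministically. The failure event therefore contributes $O(J+MHSA)$. ∎

## 6. Bounding the Communication Cost from Below

In this section, $c$ and $C$ are positive constants that may depend on $M$ and on the MDP. Let $C_t(e)$ count the pairs $(u,m)$ with $u\le t$ and $e\in\operatorname{supp}\pi^{u,m}$. The next lemma, proved in Appendix D, says that an efficient algorithm cannot neglect an optimal triple for long.

**Lemma 6.1.** *Let $e\in\mathcal Z^\star$. Suppose either that $e$ is noisy and $q=2$, or that $r(e)<1$ and $q=1$. For $n\ge C$ and $2n/M\le t\le T$, every $(p,R)$-efficient algorithm satisfies*
$$\mathbb P\big(C_t(e)\le n\big)\le C\sqrt{Rn^{p/q}/t}.$$

**Proof of Theorem 3.3.** For (a) and (b), let $\mathcal N$ be the set of noisy triples of $\mathcal Z^\star$ and take $q=2$. For (c), take $\mathcal N=\mathcal Z^\star$ and $q=1$, and read $\kappa^+$ for $\kappa$ below. In (b), we may increase $R$ so that $R\ge\sqrt T$. Define
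$$\alpha=p/q,\qquad\omega=\log R,\qquad t_0=\lceil\omega R\rceil,\qquad t_{i+1}=\lceil\omega R\,t_i^\alpha\rceil.$$
For large $T$, we have $t_{i+1}\ge4t_i$ whenever $t_i\le T$.

Fix a window $(t_i,t_{i+1}]$ inside $[1,T]$. By Lemma 6.1 and a union bound, with probability at least $1-C/\sqrt\omega$, every $e\in\mathcal N$ has $C_{t_{i+1}}(e)>2Mt_i$. Then more than $Mt_i$ of the agents' episodes in this window use a policy whose support contains $e$.

There are finitely many policies, so each suboptimal one loses at least $c$ per episode. By Markov's inequality, with probability at least $1-C/\omega$, at most $Mt_0$ episodes in the whole run use suboptimal policies.

On both events, the optimal policies used in the window cover $\mathcal N$. The window then contains at least $\kappa$ distinct policies, so at least $\kappa_B-1$ rounds begin inside it. The windows are disjoint, which gives
$$\mathbb EK\ge(\kappa_B-1)(1-C/\sqrt\omega)\cdot\#\{\text{windows inside }[1,T]\}.$$

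By induction, $t_j\le(2\omega R)^{1+\alpha+\dots+\alpha^j}$. It remains to count the windows.

- In (a), $\alpha=1$, and there are at least $\log T/\log(2\omega R)-2$.
- In (b), $\alpha=1/2$ and $\log t_j\le(1-2^{-j-1})(\log T+O(\log\log T))$.
- In (c), $\alpha=2$ and $\log t_j=O(2^j\log\log T)$.

In the last two cases, there are at least $\log_2\log T-\log_2\log\log T-O(1)$ windows. ∎

**Remark 6.2 (Near-ties).** The bound is stable under perturbation. Suppose a second MDP has the same $\mu$, and outcome laws within Hellinger distance $\delta\ge T^{-1/2}$ of the $\nu_e$. Squared Hellinger distance is subadditive over independent samples. So the first $\delta^{-2}/\omega$ episodes under the two MDPs are within $C/\sqrt\omega$ in total variation. Using only the windows in this range, in case (a) the second MDP requires
$$\mathbb EK\ge(\kappa_B-1)\Big((1-o(1))\frac{\log(1/\delta^2)}{\log R}-3\Big),$$
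where $\kappa$ is the covering number of the first MDP. This holds even if the second MDP has no ties.

## 7. Conclusion

The instance-optimal number of rounds in online FRL is governed by how many optimal policies are needed to observe all noisy optimal triples. This one number gives the exact leading coefficient under both gap-dependent and worst-case regret guarantees, for every width $B$.

The results have limitations. FedCover is model-based and uses knowledge of $T$. It solves a set cover problem in each stage, although the number of stages does not grow with $T$. The sharp constants are asymptotic, and Theorem 3.2 needs $L$ to exceed a polynomial in $M,H,S,A,1/\rho$ and $\log\log T$. Whether a model-free algorithm can attain the same constants remains open.

## Appendix A. Related Work

**Federated and Low-Switching RL.** The closest work is Zhang et al. (2025a), from which we take the setting, the G-MDP condition, and the separation of exploration cost from exploitation cost. Our exploration trigger adapts that of Zheng et al. (2024). Bai et al. (2019) introduced switching costs in tabular RL. Qiao et al. (2022) proved that $\Theta(HSA\log\log T)$ switches are necessary and sufficient for $\sqrt T$-type regret in the worst case. Our second example in Section 2.1 adapts the hard instances of that paper and of Domingues et al. (2021).

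**Bandits with Limited Adaptivity.** The orders $\log T/\log\log T$ and $\log\log T$, and the corresponding time grids, appear for batched bandits in Perchet et al. (2016) and Gao et al. (2019). Simchi-Levi and Xu (2019) show that, under a hard switching budget, each phase of a $k$-armed bandit costs $k-1$ switches. This is the precursor of our coefficient $\kappa-1$. Those results impose one budget on all instances, whereas ours identify the cost on each instance. Jin et al. (2021) obtain a bounded expected number of batches in bandits with a unique best arm.

**Borrowed Tools.** We use optimistic value iteration (Azar et al., 2017), clipping (Simchowitz and Jamieson, 2019), and action elimination in MDPs (Xu et al., 2021). Certificates of near-optimality appear in Dann et al. (2019). Letting one leader decide when the others change their actions is an idea from multiplayer bandits (Wang et al., 2020). Lemma 6.1 is a change-of-measure argument in the tradition of Lai and Robbins (1985).

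## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 4.1

Accuracy is automatic when $N(e)\le\iota$, since then $b(e)=3H$. Otherwise, it suffices that the reward error and the total variation error are both at most $\sqrt{\iota/N(e)}$. Apply Hoeffding's inequality to the reward and to each subset of states, for every triple and every sample size up to $MT$. The failure probability is at most $(2+2^S)MHSAT\exp(-2\iota)\le1/(MHSAT)$.

Assume accuracy. Backward induction gives $Q^{\rm L}\le Q^\star\le Q^{\rm U}$, and
$$\min\{2H,\ r(e)+P_e\bar V_{h+1}+4b(e)\}\le\bar Q(e)\le r(e)+P_e\bar V_{h+1}+6b(e).\tag{6}$$
The left inequality gives $X_h\ge0$. Unrolling the right inequality along $\pi$ proves (a).

For a zero-gap triple $e=(s,a,h)$, (6) also gives
$$X_h(s)\ge\min\{H,\ P_eX_{h+1}+4b(e)\}.\tag{7}$$
By concavity, $\min\{H,X_h(s)\}\ge P_e\min\{H,X_{h+1}\}$. Iterating along an optimal policy proves (c).

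The first claim in (b) follows from $Q^{\rm L}\le Q^\star\le Q^{\rm U}$. For the second, we show by backward induction that
$$Q^{\rm U}\le(Q^\star+\bar Q)/2,\qquad V_h^\star-V_h^{\rm L}\le X_h.$$
The first inequality is immediate if $\bar Q(e)=2H$. Otherwise, it follows from (6), from $Q^{\rm U}(e)\le r(e)+P_eV^{\rm U}_{h+1}+2b(e)$, and from $V^{\rm U}_{h+1}\le(V^\star_{h+1}+\bar V_{h+1})/2$. For the second inequality, take a zero-gap triple $e$ at $(s,h)$. Then
$$(V_h^\star-V_h^{\rm L})(s)\le\min\{H,\ P_e(V^\star_{h+1}-V^{\rm L}_{h+1})+2b(e)\}\le X_h(s)$$
by (7). Consequently, if $\Delta(e)>3X_h(s)$, then
$$Q^{\rm U}(e)\le V_h^\star(s)-\tfrac12\Delta(e)+\tfrac12X_h(s)<V_h^\star(s)-X_h(s)\le V_h^{\rm L}(s).\qquad∎$$

### B.2 Proof of Lemma 4.2

A round adds at most $(N(e)\vee\iota)+M$ visits to $e$. So at the $i$-th exploration visit to $e$, we have $i\le2(N(e)\vee\iota)+M$. For $i\ge2M$, this gives $b(e)\le6H\sqrt{\iota/i}$. The earlier visits contribute at most $6MH$ in total. Summing over visits and applying the Cauchy–Schwarz inequality proves (3).

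A triple that ends a round gains at least $(N(e)\vee\iota)/M$ visits. After $M$ such rounds its count is at least $\iota$, and every further $M$ such rounds at least double it. This gives the bound on the number of rounds.

Rounds with inaccurate estimates contribute at most $MHT\,\mathbb P(\mathcal G^c)\le1$ to the expected regret. For accurate rounds, Lemma 4.1(a) and (3) give the $\sqrt T$ bound.

For the gap-dependent bound, let $\tilde b=b\,\mathbb I[b\ge\Delta_{\min}/(12H)]$. For a triple $e_h$ played by $\pi$,
$$\Delta(e_h)\le(\bar V_h-V_h^\pi)(s_h)\le6\,\mathbb E^\pi\Big[\sum_{h'\ge h}\tilde b(e_{h'})\Bigm|s_h\Big]+\frac{\Delta_{\min}}2.$$
The left side is zero or at least $\Delta_{\min}$, so it is at most twice the first term on the right. By (1),
$$v^\star-v(\pi)\le12H\,\mathbb E^\pi\sum_h\tilde b(e_h).$$
For $i\ge2M$, the $i$-th visit to $e$ has $\tilde b>0$ only if $\sqrt i\le72H^2\sqrt\iota/\Delta_{\min}$. The sum of $\tilde b$ over all visits to $e$ is therefore at most $864H^3\iota/\Delta_{\min}+6MH$. Multiplying by $12H\cdot HSA$ finishes the proof. ∎

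### B.3 Proof of Lemma 4.3

We use Theorem 4 of Maurer and Pontil (2009). For $n\ge2$ i.i.d. variables in $[0,1]$ with unbiased sample variance $V_n$, with probability at least $1-\delta$, the mean exceeds the sample mean by at most
$$\sqrt{2V_n\log(2/\delta)/n}+\frac{7\log(2/\delta)}{3(n-1)}.$$

Let $\bar Y_{e,n}$ and $\hat\sigma_{e,n}$ be the mean and standard deviation of the empirical distribution of the leader's first $n$ values of $Y_e$. Let $\mathcal E_\gamma$ be the event that, for all $e$ and all powers of two $n\le T$,
$$|\bar Y_{e,n}-Q^\star(e)|\le\min\Big\{H\sqrt{\gamma z/n},\ \ 2\hat\sigma_{e,n}\sqrt{\gamma z/n}+5H\gamma z/n\Big\}.\tag{8}$$
The case $n=1$ is trivial. Hoeffding's inequality and the quoted theorem give $\mathbb P(\mathcal E_\gamma^c)\le12\iota HSA\exp(-\gamma z)$. This yields both probability bounds, since $z\ge2$ and $\iota-1\ge\log(MHSAT)$.

On $\mathcal G$, all zero-gap triples are active. Every sampled successor of a working triple is working. Backward induction therefore gives
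$$\max_{\mathcal W}|\hat Q-Q^\star|\le H\max_{e\in\mathcal W}|\bar Y_{e,n(e)}-Q^\star(e)|,\tag{9}$$
and the same bound for $|\hat V-V^\star|$ at working pairs. By the first bound in (8), these errors are at most $\sqrt\gamma\,\theta$.

So the standard deviation used in the marking test differs from $\hat\sigma_{e,n(e)}$ by at most $\sqrt\gamma\,\theta$. For $\gamma=1$, a triple with $\sigma(e)=0$ is therefore never marked.

For either $\gamma$, an unmarked triple has $\hat\sigma_{e,n(e)}\le2\sqrt\gamma\,\theta$. Its error in (8) is thus at most $9\gamma H^2z/n_*$. A marked triple has error at most $\gamma H\sqrt{z/n_\#}$. Applying (9) again bounds the value errors by $\gamma D$. Each empirical gap is then within $2\gamma D$ of the true gap, which proves the claims about $U$. ∎

## Appendix C. Proof of Lemma 5.1

The event $\mathcal F$ has three parts. For the first two, condition on the history at the start of a stage. The leader's successive episodes in a given slot are then i.i.d.

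**Discoveries.** Consider a clean stage that is not complete. If a possible initial state is unrecorded, every episode is a discovery with probability at least $\rho$. Otherwise, some slot contains a policy $\pi$ covering a triple with a possible but unrecorded transition. Change $\pi$ to take optimal actions at all non-working pairs. The new policy is optimal, so it makes that transition with probability at least $\rho$. It also agrees with $\pi$ until the first unrecorded transition.

In both cases, some slot makes a discovery with probability at least $\rho/B$ per episode. We require that this slot does not complete its first block without a discovery. This fails with probability at most $\exp(-\rho n_0/B)$ per stage.

**Visits.** In a complete stage, all admissible policies are optimal. A slot therefore visits each triple it covers with probability at least $\rho/B$. Whenever its clock reaches $n=2^in_0$, we require that it has given the leader at least $\rho n/(2B)$ visits to each such triple. By the Chernoff bound, each requirement fails with probability at most $\exp(-\rho n/(8B))$. It follows that, at the end of each block,
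$$n(e)\ge\rho n_j/(4B)\quad\text{whenever slot }j\text{ covers }e.\tag{10}$$

**Variances.** For each noisy $e\in\mathcal Z^\star$ and each power of two $n\ge\rho n_0/(4B)$, we require $\hat\sigma_{e,n}\ge\sigma(e)/2$. Pairing the samples gives
$$n\hat\sigma_{e,n}^2\ge\sum_{i\le n/2}(Y_{2i-1}-Y_{2i})^2/2.$$
The summands are independent, lie in $[0,H^2/2]$, and have mean $\sigma^2(e)\ge\rho H^2$. By the Chernoff bound, each requirement fails with probability at most $\exp(-\rho n/8)$.

A union bound and $n_0\ge2\Gamma$ give $\mathbb P(\mathcal F^c)\le5J^2\exp(-\rho^2n_0/(32B))\le\iota^{-2}$.

**Proof of (a).** A clean stage that is not complete ends in time because of the required discovery. In a complete stage, once all first blocks are finished, (10) gives $n_*\ge\rho n_0/(4B)$. Since $n_0>64BH^2z/\rho^2$, we get $\theta<H\sqrt\rho/4\le\sigma(e)/4$ for every noisy $e\in\mathcal W$. By Lemma 4.3(b), the standard deviation in its marking test is at least $\sigma(e)/2-\theta>\theta$. Thus all noisy working triples are marked, and no others are. Either the stage was already final, or a new mark has ended it.

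**Proof of (b).** Each marked working triple is covered by a main slot, whose clock is at least $w$. Each working triple is covered by some slot, whose clock is at least $\sqrt w$. All working gaps are zero. By Lemma 4.3(b) and (10),
$$U\le4D\le\frac{8H^2\sqrt{Bz/\rho}+144BH^3z/\rho}{\sqrt w}\le H\sqrt{\Gamma/w}.\qquad∎$$

## Appendix D. Proof of Lemma 6.1

**The Alternative MDP.** For small $\varepsilon>0$, change only the law $\nu=\nu_e$, to a law $\nu_\varepsilon$.

If $q=2$, let $d\nu_\varepsilon=(1+u)\,d\nu$ with $u=\varepsilon(Y_e-Q^\star(e))/\sigma^2(e)$. This keeps a deterministic reward deterministic. For $|u|\le1/2$, we have $1/(1+u)\le1-u+2u^2$.

If $q=1$, draw from $\nu$ and independently replace the reward by 1 with probability $\eta=\varepsilon/(1-r(e))$. Then $d\nu/d\nu_\varepsilon\le1/(1-\eta)$.

In both cases, $\nu_\varepsilon$ is affine in $\varepsilon$, the supports of all policies are unchanged, and the mean of $r+V^\star_{h+1}(s')$ rises by exactly $\varepsilon$. Moreover,
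$$\mathbb E_{\nu_\varepsilon}\big[(d\nu/d\nu_\varepsilon)^2\big]=\mathbb E_\nu[d\nu/d\nu_\varepsilon]\le1+C\varepsilon^q.\tag{11}$$

**Its Minimum Gap.** An episode visits $e$ at most once, so each value of each policy is affine in $\varepsilon$. Optimal values are maxima of finitely many affine functions, and so are affine on some interval $[0,\varepsilon_0]$. Each gap is affine and nonnegative on this interval. It is therefore identically zero, or at least $c\varepsilon$ on $(0,\varepsilon_0/2]$. Thus the alternative has minimum gap at least $c\varepsilon$.

**Its Regret.** Some optimal policy of the original MDP visits $e$ with probability at least $\rho$. Its value in the alternative is at least $v^\star+\rho\varepsilon$. A policy whose support omits $e$ keeps its original value, so it loses at least $\rho\varepsilon$ per episode.

On the event $E=\{C_t(e)\le n\}$, at least $Mt-n\ge Mt/2$ episodes use such policies. Efficiency on the alternative gives
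$$\mathbb P_\varepsilon(E)\le\frac{2R(c\varepsilon)^{1-p}}{Mt\rho\varepsilon}\le\frac{CR}{t\varepsilon^p}.$$

**Change of Measure.** Policies are fixed before their episodes. So $C_u(e)$ exceeds $n$ before the $(n+1)$-th outcome at $e$ is read. Hence $E$ is determined by the first $n$ outcomes at $e$, together with independent randomness whose law is the same in both MDPs. By (11) and the Cauchy–Schwarz inequality,
$$\mathbb P(E)\le\sqrt{(1+C\varepsilon^q)^n\,\mathbb P_\varepsilon(E)}.$$
Taking $\varepsilon=n^{-1/q}$, which is small enough when $n\ge C$, proves the lemma. ∎
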